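# THE EXACT WORST-CASE EXPONENT OF ADAGRAD FOR LIPSCHITZ CONVEX OVER-THE-AIR FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In analog over-the-air (A-OTA) federated learning, the server observes the average gradient through fading and noise. AdaGrad has been proposed for this setting, but its convex analysis assumes that the iterates stay bounded. We remove that assumption and determine the worst-case convergence exponent. We treat unprojected, momentum-free, coordinate-wise AdaGrad with a constant learning rate, on Lipschitz convex losses, under Gaussian noise and i.i.d. sub-Gaussian fading with positive mean. Among bounds that are polynomial in the dimension and the initial distance, the best rate after $T$ rounds is $T^{-\gamma+o(1)}$. The exponent $\gamma$ depends only on the peak signal-to-noise ratio (SNR), through the best constant in a weighted Hardy inequality. At every SNR it is positive and strictly below the exponent $1/2$ of stochastic gradient descent, and at high SNR it is of order $\mathrm{SNR}^{-1/4}$. The lower bound uses nonsmooth, horizon-dependent losses in polylogarithmic dimension.

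***Index Terms***— Federated learning, over-the-air computing, AdaGrad, worst-case convergence, Hardy inequality.

## 1. INTRODUCTION

Federated learning (FL) trains a shared model on data that remain with the clients [1]. In A-OTA FL, all clients send their gradients at once and the wireless channel adds them up [2]. This saves spectrum, but the sum arrives distorted by fading and noise.

Wang, Chen, Yang and Quek [3] proposed feeding this signal to AdaGrad [4, 5]. They asked whether the resulting method converges, and whether adaptivity is still useful. Their convex analysis, carried out without momentum, assumes that every iterate lies within a fixed distance of a minimizer. The sequel [6] bounds gradient norms for smooth nonconvex losses.

The classical analysis of AdaGrad enforces bounded iterates by projection [4, 5]. Without projection, explicit rates are known on smooth losses for a scalar adaptive step size [7, 8], and for coordinate-wise step sizes with exact gradients [7]. There are also negative results. Adaptive mirror descent can fail against online adversaries on unbounded domains [9], and deterministic coordinate-wise AdaGrad can diverge under generalized smoothness [10]. Unprojected AdaGrad can also have average error of order $\log T/\sqrt T$ under bounded noise [11]. These results leave the following question open: *at what rate does over-the-air AdaGrad minimize a Lipschitz convex loss when nothing confines its iterates?*

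We answer it for the momentum-free method with a constant learning rate, under Gaussian noise and sub-Gaussian fading. We identify a number $\gamma\in(0,1/2)$ that depends only on the peak SNR. Every exponent below $\gamma$ is attained, with a prefactor nearly linear in the dimension. No exponent above $\gamma$ is attainable with a polynomial prefactor. Thus any positive amount of channel noise guarantees a polynomial rate, but the worst-case rate is always polynomially slower than that of stochastic gradient descent (SGD).

The proofs use three known tools: the Moreau envelope as a potential for subgradient methods [12, 13], the link between Hardy inequalities and positive solutions of differential equations [14], and comparison arguments for order-preserving flows [15]. To our knowledge, the connection between AdaGrad and a Hardy constant is new, as is the matching construction.

## 2. SYSTEM MODEL

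A server and $N$ clients seek to minimize
$$f(w)=\frac1N\sum_{n=1}^N f_n(w),\qquad w\in\mathbb R^d,$$
where $f_n$ is the loss of client $n$. We write $\nabla f_n$ for a measurable choice of subgradient, $\nabla f$ for the average of these choices, and $\partial_i$ for their $i$-th entries. The norm $\|\cdot\|$ is Euclidean.

The fading coefficients $h_{t,n}$ are i.i.d. over rounds and clients. They are sub-Gaussian, with mean $\mu_c>0$ and variance $\sigma_c^2\ge0$. This includes Rayleigh amplitudes and channels without fading. The noise vectors $\xi_t\sim\mathcal N(0,\sigma^2I_d)$, with $\sigma>0$, are independent of each other and of the fading. The downlink is error-free.

## 3. ADAPTIVE OVER-THE-AIR FEDERATED LEARNING

Fix $\eta,\tau>0$ and an initial model $w_1$, and set $v_0=0$. Round $t$ has three steps.

*1) Local Computation:* Client $n$ receives $w_t$ and computes $\nabla f_n(w_t)$.

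*2) Analog Aggregation:* The server observes
$$g_t=\frac1N\sum_{n=1}^N h_{t,n}\nabla f_n(w_t)+\xi_t. \tag{1}$$

*3) Global Update:* With all operations taken entry-wise,
$$v_t=v_{t-1}+g_t^2,\qquad A_t=\sqrt{v_t}+\tau,\qquad w_{t+1}=w_t-\eta\,g_t/A_t. \tag{2}$$

This is the method of [3] with momentum parameter $\beta=0$. We keep $\eta$ constant, as in [4, 6]. The proof in [3] also decays $\eta$ as $1/\sqrt t$. That makes the effective step of order $1/t$, and we do not consider it.

## 4. ANALYSIS

We make two assumptions, neither of which concerns the later iterates.

**Assumption 1.** *Each $f_n$ is convex, and all its subgradients have $\ell_\infty$ norm at most $G$, where $G>0$.*

**Assumption 2.** *The loss $f$ has a minimizer $w^*$ with $\|w_1-w^*\|\le R$.*

Write $f^*=f(w^*)$ and $\bar w_T=\frac1T\sum_{t\le T}w_t$. By the *system parameters* we mean $G,N,\sigma,\eta,\tau$ and the fading law. The peak SNR per coordinate of (1) is
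$$\mathrm{SNR}=\frac{G^2(\mu_c^2+\sigma_c^2/N)}{\sigma^2},\qquad\text{and we put}\quad K=\sqrt{1+\mathrm{SNR}}.$$

Let $\bar A(t)=\sqrt{t+\mathrm{SNR}\,(t-1)_+}$. Up to scaling, this is the denominator in (2) for a coordinate that receives only noise until time $1$ and full power afterwards. Define $\gamma\geq0$ by
$$\frac{\gamma^2}{4}=\inf_{\phi}\ \frac{\int_0^\infty \bar A(t)\,\phi'(t)^2\,dt}{\int_0^\infty \bar A(t)\,\phi(t)^2\,t^{-2}\,dt}, \tag{3}$$
where $\phi$ ranges over nonzero Lipschitz functions with compact support in $(0,\infty)$.

**Lemma 1.** *For every $\mathrm{SNR}\in(0,\infty)$, we have $\gamma<1/2$ and*
$$\frac{\sqrt K}{1+K}\le\gamma\le\sqrt{\frac{2}{2+I}}\le\frac{2}{\sqrt{\pi K}},\qquad I=1+\frac{K^2\arccos(1/K)}{\sqrt{K^2-1}}.$$

*Proof.* See Appendix A.1. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\gamma'<\gamma$. For all $T\ge1$, the iterates of (1)–(2) satisfy*
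$$\frac1T\sum_{t=1}^T\mathbb E f(w_t)-f^*\le \Lambda\,T^{-\gamma'},\qquad \mathbb E\|w_T-w^*\|^2\le\Lambda\,T^{1/2-\gamma'}.$$
*Here $\Lambda=C(d+R^2)\log^4(2d)$, and $C$ depends only on $\gamma'$ and the system parameters.*

*Proof.* See Appendix A.3. □

**Theorem 2.** *Fix any system parameters, any $R>0$ and any $\gamma'>\gamma$. There is a constant $C$ such that, for every sufficiently large $T$, some instance of dimension $d\le(\log T)^C$ satisfies Assumptions 1 and 2 and has the following property. With probability $1-o(1)$ as $T\to\infty$,*
$$\min_{t\le T}f(w_t)-f^*\ge T^{-\gamma'},\qquad f(\bar w_T)-f^*\ge T^{-\gamma'},$$
*and $w_T$ is at distance at least $T^{1/4-\gamma'/2}$ from every minimizer. All clients in this instance have the same loss.*

*Proof.* See Appendix A.4. □

Consequently, $\gamma$ is the supremum of the exponents $\gamma'$ for which a bound $\mathrm{poly}(d,R)\,T^{-\gamma'}$ on the expected excess loss holds over this class. This is true for both the best iterate and the averaged iterate. In the same sense, $1/4-\gamma/2>0$ is the exact growth exponent of the distance to a minimizer.

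For comparison, consider A-OTA SGD, $w_{t+1}=w_t-\eta g_t/\sqrt t$. The standard expansion of $\|w_t-w^*\|^2$ [16] gives
$$\min_{t\le T}\mathbb Ef(w_t)-f^*\le C(d+R^2)\log(eT)/\sqrt T .$$
Taking $\gamma<\gamma'<1/2$ in Theorem 2 therefore separates the two methods by a power of $T$ at every SNR.

The mechanism is as follows. Noise keeps each entry of $A_t/(\sigma\sqrt t)$ essentially within $[1,K]$, which limits how far the metric can change. Within this limit, a coordinate can move away from the minimizer while its denominator is small. Once that denominator has grown, the coordinate can push a fresh one still farther out. Theorem 2 repeats this along a chain of coordinates, and Theorem 1 shows that no loss yields a worse exponent.

## 5. NUMERICAL RESULT

The table evaluates the bounds of Lemma 1, rounded outward. The exponent of SGD is $0.5$ throughout.

| Peak SNR | Lower bound on $\gamma$ | Upper bound on $\gamma$ |
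|---|---|---|
| 20 dB | 0.286 | 0.335 |
| 30 dB | 0.172 | 0.197 |
| 40 dB | 0.099 | 0.113 |
| 60 dB | 0.031 | 0.036 |

These are asymptotic worst-case exponents. The constants in Theorem 2 are large, so the table does not predict performance on a given training task.

## 6. CONCLUSION

On Lipschitz convex losses with Gaussian channel noise, the worst-case exponent of momentum-free over-the-air AdaGrad is given by the Hardy inequality (3). The method converges without any assumption on its iterates, but its exponent is always below that of SGD. We have not determined the exponent with momentum, for smooth losses, or in a fixed dimension.

## A. APPENDIX

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $t$, $T$ or $d$.

### A.1. Proof of Lemma 1

Put $t=e^s$ and $z(s)=\phi(e^s)$. Define
$$\alpha(s)=\begin{cases}1,&s\le0,\\ \sqrt{K^2-(K^2-1)e^{-s}},&s>0,\end{cases}\qquad m(s)=\alpha(s)e^{-s/2}.$$
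Then (3) becomes
$$\gamma^2/4=\inf_z\ \textstyle\int mz'^2\big/\int mz^2. \tag{4}$$
By a cutoff argument, every nonzero locally Lipschitz $z$ for which both integrals are finite is admissible.

Let $q=\frac{K}{2(K+1)}$ and $k=\frac{\sqrt K}{2(K+1)}$. The convex function $a\mapsto q^2/a+k^2a$ equals $q/2$ at $a=1$ and $a=K$, so it is at most $q/2$ in between. Hence
$$\alpha z'^2\ge 2qzz'-q^2z^2/\alpha\ge q(2zz'-z^2/2)+k^2\alpha z^2 .$$
Multiply by $e^{-s/2}$ and integrate. The first term on the right becomes a total derivative, so $\gamma\ge2k$.

Next,
$$\int_0^\infty m=2\int_0^1\sqrt{K^2-(K^2-1)u^2}\,du=I\ge\pi K/2.$$
The function $z=\min(e^{s/2},1)$ has quotient $\frac{1/2}{2+I}$, which gives the upper bounds.

Finally, for $z=e^{s/4-\epsilon|s|}$,
$$\int m\Big(z'^2-\frac{z^2}{16}\Big)=\frac14+\frac\epsilon2-\Big(\frac\epsilon2-\epsilon^2\Big)\int_0^\infty\alpha e^{-2\epsilon s}ds .$$
This tends to $(1-K)/4<0$ as $\epsilon\to0$. Thus $\gamma<1/2$. □

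### A.2. Two deterministic lemmas

For $0<k<1/4$, let $0<r_-<r_+$ be the roots of $r^2-r/2+k^2$. Consider the equation
$$(mz')'+k^2mz=0. \tag{5}$$
On $s\le0$ its solutions are spanned by $e^{r_\pm s}$. Wherever $z>0$, the function $mz'$ is strictly decreasing, and $\rho=z'/z$ satisfies
$$\rho'=(r_+-\rho)(\rho-r_-)-b\rho,\qquad b=\alpha'/\alpha. \tag{6}$$
On $s>0$ we have $\alpha'=(K^2-\alpha^2)/(2\alpha)$, so $b>0$ and $b'<0$ there.

The first lemma provides the weights of the potential used for Theorem 1.

**Lemma 2.** *Let $0<k<\gamma/2$. There are $\epsilon\in(0,1/2)$ and a smooth $q:\mathbb R\to[c,C]$, with bounded first and second derivatives, such that*
$$\frac{q(a)^2}{a}+k^2a+q'(a)\frac{\varsigma-a^2}{2a}-\frac{q(a)}2\le-\epsilon \tag{7}$$
*for all $a\in[1-\epsilon,K+\epsilon]$ and $\varsigma\in[1,K^2]$.*

*Proof.* Choose $k_1\in(k,\gamma/2)$, and use $k_1$ in place of $k$ in (5), (6) and $r_\pm$. Let $z$ be the solution that equals $e^{r_+s}$ on $s\le0$. Suppose that $z$ has a zero, and truncate it at the first one. Integration by parts shows that the result has quotient $k_1^2$, and the integrals converge because $r_+>1/4$. This contradicts (4), so $z>0$.

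If $mz'$ ever became nonpositive, it would later stay below a negative constant. Since $\int^\infty 1/m=\infty$, this would produce a zero of $z$. Hence $\rho>0$.

By (6), $\rho$ cannot rise above $r_+$. If it reached $r_-$, it would drop below $r_-$ and then decrease at a rate bounded away from zero, contradicting $\rho>0$. Therefore
$$r_-<\rho\le r_+,\qquad(\alpha\rho)'=\alpha(r_+-\rho)(\rho-r_-)\ge0 .$$

Fix a large $\bar s$. Define $q_0(\alpha(s))=\alpha(s)\rho(s)$ for $0\le s\le\bar s$, and extend $q_0$ by constants on both sides. It is positive, Lipschitz and nondecreasing.

Consider the left side of (7) with $q_0,k_1$ in place of $q,k$. For $a\in(1,\alpha(\bar s))$ it vanishes at $\varsigma=K^2$, so it is nonpositive for $\varsigma\le K^2$. On the rest of a neighborhood of $[1,K]$, we have $q_0'=0$ almost everywhere. There $q_0(a)/a$ is arbitrarily close to $[r_-,r_+]$ if $\bar s$ is large and the neighborhood is small. The left side is then at most an arbitrarily small positive number.

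Replacing $k_1$ by $k$ gives a uniformly negative bound almost everywhere on the neighborhood. The expression is affine in $q'$ and continuous in $(a,q)$. Hence a sufficiently fine mollification of $q_0$ satisfies (7). □

The second lemma provides a convex function $F$ and a moving barrier $U$ for Theorem 2. Given $\gamma'>\gamma$, choose $S>1$ so large that the least Dirichlet eigenvalue $k^2$ of (5) on $[-S,S]$ satisfies $2k<\min(\gamma',1/2)$. This is possible by (4) and Lemma 1. Let $z$ be the positive eigenfunction, extended by zero. Put
$$\omega=\tfrac14-k>0,\qquad\kappa=\tfrac14+k .$$
For a grid $s_j=s_0+j\Delta$, $0\le j\le J$, define
$$\theta_j=e^{s_j},\qquad U_j(t)=t^{-k}\theta_j^{1/4}z(\log t-s_j),\qquad \bar A_j(t)=\sqrt{t+\mathrm{SNR}\,(t-\theta_j)_+}.$$
Uniformly in $j$, we have $U_j(t)=O(t^\omega)$ and $\dot U_j(t)=O(t^{\omega-1})$.

**Lemma 3.** *There are $\Delta\in(0,1)$ and $c_0,C>0$ with the following property. For every $s_0$ and $J$, there are vectors $p(t)$ and a convex $F:\mathbb R^{J+1}\to[0,\infty)$ with $F(0)=0$ such that:*

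*(i) The $j$-th entries of $p(t)$ and of all subgradients of $F$ are at most $C\theta_j^{-\kappa}$ in absolute value.*

*(ii) Wherever $F$ is differentiable, $\langle(U(t)-x)_+,\ \nabla F(x)-p(t)\rangle\le0$.*

*(iii) If $0<j<J$ and $|\log t-s_j|<S$, then $p_j(t)+\bar A_j(t)\dot U_j(t)\le-c_0\theta_j^{-\kappa}$.*

*Proof.* We first show that $z$ is log-concave. On $(-S,0]$ it is proportional to $e^{r_+(s+S)}-e^{r_-(s+S)}$, so $\rho>r_+$ and $\rho$ decreases. On $(0,S)$, the function $\rho$ changes sign once, at a point $s_*$ with $\rho'(s_*)=-k^2$. Differentiating (6) gives
$$\rho''=(1/2-2\rho-b)\rho'-b'\rho .$$
So the product of $\rho'$ with a positive integrating factor increases before $s_*$ and decreases after it. This product is negative at $s_*$, and hence $\rho'<0$ on $(0,S)$. Since $\rho$ is continuous at $0$, log-concavity follows.

Write $z_j(r)=z(r-s_j)$ and $m_j(r)=m(r-s_j)$. Define
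$$F(x)=\frac k\Delta\sum_{j=0}^{J-1}\int_{\mathbb R}e^{-kr}m_j(r)\Big(z_{j+1}(r)\,\theta_j^{-1/4}x_j-z_j(r)\,\theta_{j+1}^{-1/4}x_{j+1}\Big)_+dr .$$
At $x=U(t)$, the argument of the hinge is
$$t^{-k}\big[z_{j+1}(r)z_j(\log t)-z_j(r)z_{j+1}(\log t)\big].$$
By log-concavity, it is nonnegative for $r\ge\log t$ and nonpositive for $r\le\log t$. Let $p(t)$ be the subgradient at $U(t)$ that gives the hinges slope $1$ for $r\ge\log t$ and slope $0$ otherwise. For fixed $\Delta$, claim (i) follows from the compact support of $z$.

For (ii), consider one hinge $(a_1x_j-a_2x_{j+1})_+$ with $a_1,a_2\ge0$, and put $e=(U-x)_+$. Let $\vartheta$ and $\vartheta_0$ be its slopes at $x$ and at $U$. If $\vartheta>\vartheta_0$, then $a_1(U_j-x_j)\le a_2(U_{j+1}-x_{j+1})$, so $a_1e_j\le a_2e_{j+1}$. If $\vartheta<\vartheta_0$, both inequalities reverse. In every case $(\vartheta-\vartheta_0)(a_1e_j-a_2e_{j+1})\le0$. Integrating and summing proves (ii).

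For (iii), put $s=\log t-s_j$, and define $\Gamma(u)=e^{-ku}m(u)(kz(u)-z'(u))$ on $[-S,S]$. Direct differentiation and (5) give
$$\bar A_j\dot U_j=-\theta_j^{-\kappa}\Gamma(s),\qquad \Gamma'(u)=ke^{-ku}(m'z+2mz')(u).$$
Also,
$$\theta_j^{\kappa}p_j(t)=k\int_s^\infty e^{-ku}\,\frac{m(u)z(u-\Delta)-m(u+\Delta)z(u+\Delta)}{\Delta}\,du .$$
The difference quotient is uniformly bounded and supported in a fixed compact set. As $\Delta\to0$, it tends to $-(m'z+2mz')$ almost everywhere. Hence $\theta_j^\kappa p_j\to\Gamma(s)-\Gamma(S)$ uniformly in $s$. Since $z'(S-)<0$, we have $\Gamma(S)>0$. Take $c_0=\Gamma(S)/2$ and $\Delta$ small. □

### A.3. Proof of Theorem 1

*Preliminaries, also used in A.4.* Divide $g_t$ and $\tau$ by $\sigma$, move the factor $\mu_c$ from the fading into the losses, and measure $w$ in units of $\eta$. This preserves the SNR and changes losses and distances by constant factors. We may therefore assume $\sigma=\mu_c=\eta=1$. Each coordinate then moves by at most $1$ per round.

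Let $\mathbb E_t$ denote expectation given the history before round $t$. The entries of $g_t$ are conditionally sub-Gaussian with a uniform parameter. Moreover, $\mathbb E_tg_t=\nabla f(w_t)$ and
$$\varsigma_{t,i}:=\mathbb E_tg_{t,i}^2=1+(\partial_if)^2+\frac{\sigma_c^2}{N^2}\sum_n(\partial_if_n)^2\in[1,K^2]. \tag{8}$$
For $\epsilon\in(0,1)$, Bernstein's inequality for martingales with sub-exponential increments gives
$$\mathbb P\Big(\Big|v_{t,i}-\sum_{r\le t}\varsigma_{r,i}\Big|>\epsilon t\Big)\le2e^{-c\epsilon^2t}. \tag{9}$$

Put $a_{t,i}=A_{t-1,i}/\sqrt t$, which is known before round $t$. Call round $t$ *regular* if every $a_{t,i}$ lies in $[1/2,2K]$. By (9), this fails with probability at most $Cde^{-ct}$. In a regular round with $t\ge C$, expanding the square root gives, entry-wise,
$$0\le A_t-A_{t-1}\le \frac{Cg_t^2}{\sqrt t},\qquad a_{t+1}-a_t=\frac{g_t^2-a_t^2}{2a_tt}+O\Big(\frac{1+g_t^4}{t^{3/2}}\Big). \tag{10}$$

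*The potential.* Assume $w^*=0$ and $f^*=0$. Apply Lemma 2 with $k=\gamma'/2$. Let $\chi:\mathbb R\to[c,C]$ be Lipschitz, with $\chi(a)=a$ on $[1-\epsilon,K+\epsilon]$. For a constant $M\ge1$ chosen below, define
$$V_t=\min_y\Big\{f(y)+\frac1{\sqrt t}\sum_i\big[q(a_{t,i})y_i^2+M\chi(a_{t,i})(w_{t,i}-y_i)^2\big]\Big\}.$$
Using $f\ge0$ for the lower bound and $y=0$ for the upper bound, we get
$$c\|w_t\|^2/\sqrt t\le V_t\le CM\|w_t\|^2 . \tag{11}$$

Suppose that $t\geq C$ and that every $a_{t,i}$ lies in $[1-\epsilon,K+\epsilon]$. Let $y$ be the minimizer in $V_t$, and put $x=2M(w_t-y)$. We drop the indices $t,i$ where possible. Optimality of $y$ means that the vector $p=(ax-2qy)/\sqrt t$ is a subgradient of $f$ at $y$. By convexity,
$$f(y)\le\langle p,y\rangle,\qquad\langle x,\nabla f(w_t)\rangle\ge\langle x,p\rangle. \tag{12}$$

We bound $V_{t+1}$ by using the same $y$. By (10),
$$\mathbb E_t\frac{q(a_{t+1})}{\sqrt{t+1}}-\frac{q}{\sqrt t}=t^{-3/2}\Big(q'\frac{\varsigma-a^2}{2a}-\frac q2+O(t^{-1/2})\Big).$$
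We also have $A_t=a_{t+1}\sqrt{t+1}$ and $\chi(a_{t+1})/a_{t+1}=1+O((1+g_t^4)/t)$. Expanding the square and using $|x|\le x^2/M+M$ therefore gives
$$\mathbb E_t\frac{M\chi(a_{t+1})(w_{t+1}-y)^2}{\sqrt{t+1}}-\frac{Ma(w_t-y)^2}{\sqrt t}\le-\frac{x\,\partial_if(w_t)}t+\frac{C(x^2/M+M)}{t^{3/2}},$$
where $C$ does not depend on $M$. Together with (12), these estimates yield
$$t^{3/2}\Big(\mathbb E_tV_{t+1}-\big(1-\tfrac{2k}t\big)V_t\Big)\le CMd+\sum_i\Big[Q_i+\frac{Cx_i^2}M+\frac{Cy_i^2}{\sqrt t}\Big],$$
where
$$Q=(2ky-x)(ax-2qy)+\Big(2kq+q'\frac{\varsigma-a^2}{2a}-\frac q2\Big)y^2 .$$
Completing the square and applying (7), we find
$$Q\le-a\big(x-(q/a+k)y\big)^2-\epsilon y^2\le-c(x^2+y^2).$$
Fix $M$ large. The sum over $i$ is then nonpositive for all $t\ge C$.

By (9), the condition on $a_t$ fails with probability at most $Cde^{-ct}$. On that event, and for $t<C$, we use $V_{t+1}\le C(d+R^2)t^2$ from (11). Thus, for every $t\ge1$,
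$$\mathbb EV_{t+1}\le\big(1-\tfrac{\gamma'}t\big)\mathbb EV_t+Cd\,t^{-3/2}+C(d+R^2)\,t^2\min(1,de^{-ct}).$$
Multiply by $(t+1)^{\gamma'}$ and sum, noting that $(t+1)^{\gamma'}(1-\gamma'/t)\le t^{\gamma'}$. Since $\gamma'<1/2$, we obtain
$$t^{\gamma'}\mathbb EV_t\le C(d+R^2)\log^4(2d).$$
By (11), this proves the bound on the distance.

*The loss.* The update (2) gives
$$2g_{t,i}w_{t,i}=A_{t,i}(w_{t,i}^2-w_{t+1,i}^2)+g_{t,i}^2/A_{t,i}.$$
Sum over $t$ and $i$, and use convexity and $\sum_{t\le T}g_{t,i}^2/A_{t,i}\le2\sqrt{v_{T,i}}$. Then
$$2\sum_{t\le T}\mathbb Ef(w_t)\le\tau R^2+2Kd\sqrt T+\sum_{t\le T}\sum_i\mathbb E\big[w_{t,i}^2\,\mathbb E_t(A_{t,i}-A_{t-1,i})\big].$$
The inner expectation is always at most $K$. In a regular round it is at most $C/\sqrt t$. So the last double sum is at most
$$C\sum_{t\le T}\frac{\mathbb E\|w_t\|^2}{\sqrt t}+C(d+R^2)\sum_{t\ge1}t^2\min(1,de^{-ct})\le C(d+R^2)\log^4(2d)\,T^{1-\gamma'}.$$
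Dividing by $2T$ completes the proof. □

### A.4. Proof of Theorem 2

We use the normalization and preliminaries of A.3, and the objects $k,\omega,\kappa,S,\Delta,U,F,p$ of Lemma 3. Constants may now depend on $R$. We write w.h.p. for "with probability $1-o(1)$ as $T\to\infty$".

*The instance.* Set
$$L=\log T,\quad\lambda=L^{-2},\quad t_1=\lceil L^5\rceil,\quad t_0=\lceil L^{5/\omega}\rceil\ge L^{20},\quad B=t_0^5 .$$
Take $\theta_0=e^{-S-1}t_0$, and let $J$ be the least index with $\theta_J\ge e^{S+1}T$. Then $J=O(L)$ and $T':=\lceil e^S\theta_J\rceil=O(T)$. Also $\theta_j^{-\kappa}=o(\lambda)$ uniformly in $j$.

The model is $w=(x,x',y^0,\dots,y^J,\zeta)$, with $x,x'\in\mathbb R^{J+1}$ and $y^j,\zeta\in\mathbb R^B$. Its dimension is polylogarithmic in $T$. Every client has the loss
$$f(w)=H(x,\zeta)+H(x',\zeta)+T^{-2k}\|\zeta\|+\sum_{j=0}^J\Big((G-2\lambda)|x_j-x'_j|+\frac{\lambda(\|y^j\|-\varrho_j)}{\sqrt{\theta_j}}\Big)_+, \tag{13}$$
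$$H(x,\zeta)=F(x)+\sum_j\ell_j|x_j|+\lambda\sum_j\big(\|\zeta\|/t_0-x_j\big)_+ .$$
The radii $\varrho_j>0$ are chosen in Step 1. We set $\ell_j=c_1T^{-2k}\theta_j^{-\omega}$, with a constant $c_1>0$ so small that $\ell_j\le c_0\theta_j^{-\kappa}/4$. This is possible because $\kappa=\omega+2k$ and $\theta_j=O(T)$.

We call the $j$-th summand of the last sum in (13) *switch $j$*, and say that it is *active* when it is positive. An active switch sends almost full power to $x_j$ and $x_j'$. The block $y^j$ is a clock, driven by channel noise, that activates the switch near time $\theta_j$. The block $\zeta$ lifts $x$ and $x'$ above the barrier at the start.

The loss is convex and nonnegative, and $f(0)=0$. Every minimizer has $x=0$. For large $T$,
$$|\partial_{x_j}H|\le2\lambda,\qquad\|\nabla_{y^j}f\|\le\lambda/\sqrt{\theta_j},\qquad\|\nabla_\zeta f\|\le1/t_0, \tag{14}$$
so Assumption 1 holds. Start with one entry of $\zeta$ equal to $R$ and all other entries of $w$ equal to zero. Then Assumption 2 holds.

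For $t\ge2$, the Gaussian noise gives $w_t$ a density. So almost surely every convex summand is differentiable at $w_t$, and $x_{t,j}\ne x'_{t,j}$. By (9), all rounds in $[t_1,T']$ are regular w.h.p. Let $\epsilon>0$ be a small constant, to be fixed in Step 4.

*Step 1: the clocks.* Let $Y_t\in\mathbb R^B$ be the iterates of (2) when $g_t$ is pure noise and $Y_1=0$. The coordinates of $Y$ are i.i.d. Consider one of them, and let $\nu_t$ be its second moment. Symmetry and exchangeability of the noise give
$$\nu_{t+1}-\nu_t=\mathbb E[\xi_t^2/A_t^2]=t^{-1}\mathbb E[v_t/A_t^2]\in[c/t,\,1/t]. \tag{15}$$
Given the magnitudes of the noise, this coordinate is a Rademacher sum with variance at most $\log(1+v_t/\tau^2)$. For $t\le T'$, its absolute value therefore exceeds $L^2$ with probability at most $Ce^{-cL^2}$. Truncation, Hoeffding's inequality and a union bound show that, w.h.p.,
$$\big|\,\|Y_t\|^2/B-\nu_t\big|\le1/L\quad\text{for all }t\le T'. \tag{16}$$

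The block $y^j$ is a function of the entries of $g_1,g_2,\dots$ in that block. Compare their law, up to time $e^S\theta_j$, with that of pure noise. By the chain rule, convexity of relative entropy and (14), the relative entropy is $O(\lambda^2)$. By Pinsker's inequality, the total variation distance is $O(\lambda)$.

Since $J\lambda\to0$, w.h.p. the estimate (16) holds for every $y^j$ up to time $e^S\theta_j$. The same argument applies to $\zeta_t-\zeta_1$ up to time $t_0$, with relative entropy $O(1/t_0)$.

Choose $\varrho_j^2=B\nu_{\lceil\theta_j\rceil}=O(BL)$. By (15) and (16), the following hold w.h.p. for all $j$:

- For $t\le(1-\epsilon)\theta_j$, we have $\varrho_j-\|y^j_t\|\ge c\epsilon\sqrt{B/L}\ge GL^5$. So switch $j$ can be active only if $|x_{t,j}-x'_{t,j}|\ge\delta_j:=L^3/\sqrt{\theta_j}$.
- For $(1+\epsilon)\theta_j\le t\le e^S\theta_j$, we have $\|y^j_t\|>\varrho_j$. So switch $j$ is active.
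- For $2\le t\le t_0$, we have $\|\zeta_t\|\ge c\sqrt B-R>t_0^2$.

*Step 2: the denominators.* Fix $j$, and put $u_t=x_{t,j}-x'_{t,j}$ and $\varphi(u)=\sqrt{u^2+\delta_j^2}$. Consider a regular round $t\ge t_1$. By (10) and (14), an active switch gives $u_t$ a drift of at least $c/\sqrt t$ toward zero, and all other drift is $O(\lambda/\sqrt t)$. The increment has second moment $O(1/t)$. Since $|\varphi'|\le1$ and $\varphi''\le1/\delta_j$,
$$\mathbb E_t\varphi(u_{t+1})-\varphi(u_t)\le-\frac c{\sqrt t}\mathbf 1\{\text{switch }j\text{ active},\ |u_t|\ge\delta_j\}+\frac{C\lambda}{\sqrt t}+\frac C{\delta_jt}.$$
Sum from $t_1$ to $\theta_j$, stopping at the first irregular round. The expected number of rounds counted by the indicator is at most
$$C\sqrt{\theta_j}\,\big(t_1+\lambda\sqrt{\theta_j}+L/\delta_j\big)\le C\lambda\theta_j .$$
Apply Markov's inequality, a union bound over $j$, and Step 1. W.h.p., each switch $j$ is active in at most $\epsilon\theta_j$ rounds before time $(1-\epsilon)\theta_j$.

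For the coordinates $x_j$ and $x'_j$, equation (8) reads
$$\varsigma_{t,i}=1+\mathrm{SNR}\cdot\mathbf 1\{\text{switch }j\text{ active}\}+O(\lambda).$$
Hence Step 1 and (9) show that, w.h.p., for all $j$ and both of these coordinates,
$$|A_{t-1,i}/\bar A_j(t)-1|\le C\epsilon\quad\text{whenever }|\log t-s_j|<S. \tag{17}$$
Here $C$ does not depend on $\epsilon$.

*Step 3: reaching the barrier.* Fix $j$, and let $\psi_t=\sum_iA_{t-1,i}e^{-w_{t,i}}$, where $i$ runs over the two coordinates $x_j,x'_j$. Since $e^u\le1+u+u^2$ for $|u|\le1$, in a regular round $t\geq t_1$ we have
$$\mathbb E_t\psi_{t+1}\le\psi_t+\sum_ie^{-w_{t,i}}\big(\partial_if(w_t)+C/\sqrt t\big).$$
The switch contributes a nonnegative multiple of $\operatorname{sign}(x_j-x_j')(e^{-x_j}-e^{-x'_j})$, which is nonpositive.

If also $t<t_0$ and $\|\zeta_t\|>t_0^2$, the last hinges in $H$ are positive, because $x_{t,j},x'_{t,j}<t_0$. Then $H$ contributes at most $-\lambda/2$ to each $\partial_if$. As $1/\sqrt{t_1}=o(\lambda)$, it follows that
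$$\mathbb E_t\psi_{t+1}\le(1-c\lambda/\sqrt t)\,\psi_t .$$
Restrict to the event that these conditions hold throughout $[t_1,t_0)$. The expectation of $\psi_{t_0}$ on this event is at most
$$C\sqrt{t_1}\,e^{t_1}e^{-c\lambda\sqrt{t_0}}\le\exp(-ct_0^{2/5}).$$
Since $A_t\ge\tau$, Markov's inequality and a union bound show that, w.h.p.,
$$\min(x_{t_0,j},\,x'_{t_0,j})\ge t_0^{1/4}\ge U_j(t_0)\quad\text{for all }j. \tag{18}$$

*Step 4: following the barrier.* Now let $i$ range over all coordinates of $x$ and $x'$, and let $j=j(i)$ be the position of $i$ in its chain. Put
$$e_{t,i}=(U_j(t)-w_{t,i})_+,\qquad\Phi_t=\sum_iA_{t-1,i}e_{t,i}^2,\qquad D_j=U_j(t+1)-U_j(t).$$
Note that $D_j=O(t^{\omega-1})$. Suppose that round $t\in[t_0,T]$ is regular, satisfies (17), and has $\|e_t\|_\infty\le t^\omega/L$. We have $e_{t+1,i}^2\le(e_{t,i}+D_j+g_{t,i}/A_{t,i})^2$. Together with (10), this gives
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\sum_i\Big[2e_{t,i}\big(A_{t-1,i}D_j+\partial_if(w_t)\big)+\frac{C(e_{t,i}^2+1)}{\sqrt t}\Big].$$

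The switches contribute a nonpositive amount, because the larger of $x_j,x'_j$ has the smaller value of $e_{t,i}$. By Lemma 3(ii), applied to each chain, the inequality remains true if $A_{t-1,i}D_j+\partial_if$ is replaced by
$$W_i=A_{t-1,i}D_j+p_j(t)+\ell_j-\lambda\mathbf 1\{w_{t,i}<0\}.$$
The first three terms of $W_i$ are $o(\lambda)$. There are three cases.

1. If $w_{t,i}<0$, then $W_i\le-\lambda/2\le-t^{-\kappa}$.
2. Suppose that $w_{t,i}\ge0$ and $[t,t+1]\subset(e^{-S}\theta_j,e^S\theta_j)$. Then $0<j<J$ and $D_j=\dot U_j(t)+o(t^{\omega-1})$. Recall that $\omega-1/2=-\kappa$. Lemma 3(iii) and (17) give $W_i\le(-3c_0/4+C\epsilon+o(1))\theta_j^{-\kappa}$. Fix $\epsilon$ so small that $W_i\le-ct^{-\kappa}$.
3. Otherwise $w_{t,i}\ge0$ and $U_j$ vanishes somewhere in $[t,t+1]$. Then $e_{t,i}\le U_j(t)=O(t^{\omega-1})$, and the whole summand is $O(1/\sqrt t)$.

In the first two cases, $2e_{t,i}W_i$ absorbs the term $Ce_{t,i}^2/\sqrt t\le Ce_{t,i}t^{-\kappa}/L$. Therefore
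$$\mathbb E_t\Phi_{t+1}\le\Phi_t+CL/\sqrt t .$$

Work on the event (18), where $\Phi_{t_0}=0$. Stop the nonnegative process $\Phi_t/t^{1/2+2\omega}$ at time $T$, or earlier if one of the three conditions on round $t$ fails. Its expected final value is at most
$$CL\sum_{t\ge t_0}t^{-1-2\omega}=O(L^{-9}).$$
In a regular round with $\|e_t\|_\infty>t^\omega/L$, its value is at least $1/(2L^2)$. So it stops in such a round with probability $O(L^{-7})$. The other two conditions hold throughout w.h.p. Hence, w.h.p.,
$$x_{t,j}\ge U_j(t)-t^\omega/L\quad\text{for all }j\text{ and all }t\in[t_0,T]. \tag{19}$$

*Step 5: the loss.* For $t\in[t_0,T]$, choose $j$ with $|\log t-s_j|\le\Delta$. Then (19) gives $x_{t,j}\ge ct^\omega$, so
$$f(w_t)\ge\ell_jx_{t,j}\ge cT^{-2k}.$$
For $t<t_0$, the initial condition and Step 1 give $f(w_t)\ge T^{-2k}\|\zeta_t\|\ge cT^{-2k}$.

Now take the index $j$ chosen for $t=T$. Since $x_{T,j}\ge cT^{\omega}$, the iterate $w_T$ is at distance at least $cT^{1/4-k}$ from every minimizer. Moreover, $U_j(t)\ge cT^\omega$ on a constant fraction of the rounds $t\le T$. By (19), the $x_j$ entry of $\bar w_T$ is at least
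$$cT^\omega-T^\omega/L-t_0^2/T .$$
Thus $f(\bar w_T)\ge cT^{-2k}$. Since $2k<\gamma'$, all three claims follow for large $T$. □
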